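\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\onu}{\overline{\nu}}
\newcommand{\oP}{\overline{P}}
\newcommand{\oPsi}{\overline{\Psi}}
\newcommand{\e}{\mathbf{e}}

\begin{document}
\title[Few reversals under PoS]{The Exact Worst-Case Cost of Few Reversals\\ in Proof-of-Stake Trading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Tang--Yao model of a Proof-of-Stake (PoS) blockchain, a risk-neutral participant with linear utility who fixes a trading schedule in advance turns from buying to selling at most once. We determine how much of this conclusion survives when the participant may react to the price. Assume that the utilities are increasing and convex, that the discounted price is a sub- or super-martingale, and that the trading capacity $\onu$ is too small to force an exit before the horizon $T$. Then the restriction to bang-bang strategies with at most $n$ reversals costs at most $2\onu T\oP/\kappa_n$, where $\oP$ is the largest mean discounted price. The number $\kappa_n$ is an expected passage time for the rises and falls of independent uniform variables: $\kappa_0=1$, $\kappa_1=e$, $\kappa_2\approx5.09$, and $|\kappa_n-3n|\le3$. For every $n$ we construct martingales showing that the constant cannot be improved, already for linear utilities and polynomial issuance with a large initial supply. If trading below capacity is allowed, the sharp constant is halved.
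\end{abstract}

\maketitle

\textit{Key words}: Proof of Stake, bang-bang control, switching budget, sharp martingale inequality, duality, lower bound.

\section{Introduction}

A blockchain needs a rule for deciding who appends the next block. Under Proof of Stake (PoS) the rule is a lottery. Each participant's chance is proportional to the coins, or stakes, that the participant holds, and the winner is paid in new coins. A stake is thus both a volatile asset and a claim on future issuance, and its holder must keep deciding whether to buy or to sell.

The incentives created by this lottery are studied in \cite{RS21,Saleh21}. Tang and Yao \cite{TY} turned the holder's decision into a continuous-time control problem with a bounded trading rate. They found a simple solution when the utilities are linear, the discounted price is a martingale or a sub-martingale, and early exit is impossible. The participant buys at full capacity up to some time and sells at full capacity afterwards, and either phase may be empty. They also give a version for convex utilities under further hypotheses. Their strategies are deterministic, so the price enters only through its mean. The same reduction is used in the later work \cite{Tang23,Tang26}.

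A participant who watches the price may want to change sides many times. This raises the question of how far a buy-then-sell theorem can be pushed. How much can be lost by reversing only once, at the best price-dependent time? How much can be lost with $n$ reversals?

We answer both questions exactly. Suppose that the utilities are increasing and convex, that the discounted price is a sub- or super-martingale with mean at most $\oP$, and that the capacity $\onu$ rules out an exit before the horizon $T$. Among bang-bang strategies, the worst-case cost of allowing at most $n$ reversals is
\[
\frac{2}{\kappa_n}\,\onu T\oP,\qquad \kappa_0=1,\quad \kappa_1=e,\quad \kappa_2\approx 5.0907,\quad |\kappa_n-3n|\le 3
\]
(Theorem \ref{thm:main} and Proposition \ref{prop:kappa}). The worst case is taken over prices, utilities and issuance schedules. It is approached by linear utilities, martingale valuations and polynomial issuance, which is a setting where \cite{TY} proves that one reversal is optimal among deterministic schedules. Thus buy-then-sell remains valid up to an error $(2/e)\onu T\oP$, and no smaller constant will do. If the discounted market value of all stakes is a super-martingale, the same constants give a bound that is sharp for each issuance schedule separately (Proposition \ref{prop:cap}). For martingale valuations, a bound of order $1/n$ holds without convexity (Proposition \ref{prop:gen}).

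The core of the paper is a sharp inequality for following the larger of two nonnegative super-martingales with $n$ switches. Its closest classical relatives are Dubins' upcrossing inequality \cite{Dubins} (see also \cite{LH}) and the prophet inequality of Hill and Kertz \cite{HK} for bounded sequences. The latter has the constant $1/e$, and for $n=1$ our extremal martingale is of their type: it either climbs or drops to zero. An argument in the style of Dubins, which is the case $m=1$ of our proof, gives $n+1$ in place of $\kappa_n$, and so misses by a factor tending to $3$. Budgets on trades or switches have also been studied against adversarial sequences, with other measures of loss \cite{CYLK,Fung}. We know of no earlier appearance of the constants $\kappa_n$, $n\ge2$, in such problems.

Three ingredients of the proofs are borrowed. Moving a fractional position only when a guarantee is threatened, and reading the fraction as a probability, comes from one-way trading \cite{EFKT}. Our rounding is systematic sampling \cite{Madow}. Certifying optimality by martingales is familiar from the dual approach to optimal stopping \cite{Rogers}. What is new is a linear recursion on a lattice strip, whose solution supplies the trading thresholds, the extremal price, the times at which that price moves, and the certificate.

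Section \ref{sc2} sets up the model. Section \ref{sc3} states the main theorem and proves the upper bound, and Section \ref{sc4} proves the lower bound. Section \ref{sc5} contains the two extensions, and Section \ref{sc6} concludes.

\section{Model Formulation}\label{sc2}

We recall the model of \cite{TY}, enlarged so that strategies may depend on the observed price. The following conventions apply.
\begin{itemize}
\item[--] We write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$. ``Increasing'' is meant in the weak sense.
\item[--] The unit vectors of $\mathbb{Z}^2$ are $\e_1,\e_2$. If $a\in\{1,2\}$ is an index, then $b=3-a$ is the other one.
\item[--] The filtration $(\mathcal{F}_t)$ satisfies the usual conditions, and sub- and super-martingales are c\`adl\`ag.
\end{itemize}

The total volume of stakes is a deterministic function $N(t)$, $0\le t\le T$. The main example in \cite{TY} is the polynomial schedule
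\begin{equation}\label{eq:poly}
N(t)=(N_0^{1/\alpha}+t)^\alpha,\qquad \alpha>0.
\end{equation}
A \emph{strategy} is a progressively measurable trading rate $\nu$ with $|\nu|\le\onu$, positive values being purchases. The holding solves $X'=\nu+XN'/N$ with $X(0)=x$, that is,
\begin{equation}\label{eq:X}
X(t)=N(t)\Big(\frac{x}{N(0)}+\int_0^t\frac{\nu(s)}{N(s)}\,ds\Big).
\end{equation}
The price $P$ is a nonnegative adapted process, unaffected by trading, and $P(0)>0$ is a constant. For a discount rate $\beta>0$, the \emph{valuation} is $S(t)=e^{-\beta t}P(t)$. The participant maximizes
\begin{equation}\label{eq:J}
J(\nu)=\E\Big\{\int_0^T\big[e^{-\beta t}\ell(X(t))-S(t)\nu(t)\big]dt+e^{-\beta T}h(X(T))\Big\}.
\end{equation}
The model in \cite{TY} also has a risk-free asset. Under their condition that $\beta$ is at least the interest rate, its contribution is nonpositive on every path, so it is not held and \eqref{eq:J} is what remains.

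\begin{assump}\label{as}~
\begin{enumerate}
\item[(i)] $N$ is positive, increasing and continuously differentiable.
\item[(ii)] $\ell,h:\mathbb{R}_+\to\mathbb{R}_+$ are increasing and continuously differentiable.
\item[(iii)] $\onu\int_0^T dt/N(t)\le\min\{x/N(0),\,1-x/N(0)\}$.
\item[(iv)] $S$ is a super-martingale or a sub-martingale.
\end{enumerate}
\end{assump}

Condition (iii) is the one imposed in \cite[Propositions 4.1 and 4.3]{TY}. It keeps $0<X(t)<N(t)$ for $t<T$, so there is no early exit. Condition (iv) covers the risk-averse, risk-neutral and risk-seeking participants of \cite{TY}. We put
\[
\oP=\max_{0\le t\le T}\E S(t)=\max\{P(0),\E S(T)\}.
\]

A strategy has \emph{at most $n$ reversals} if, almost surely, $[0,T]$ can be split into at most $n+1$ intervals on each of which either $\nu\ge0$ a.e.\ or $\nu\le0$ a.e. The intervals may be random, and either direction may come first. A strategy is \emph{bang-bang} if $|\nu|\equiv\onu$. Let $U$ be the supremum of $J$ over all strategies, $U_n$ the supremum over those with at most $n$ reversals, and $U_n^{\rm bb}$ the supremum over the bang-bang ones among the latter.

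\section{The Limited-Reversal Problem}\label{sc3}

We begin by reducing the gaps $U-U_n$ and $U-U_n^{\rm bb}$ to a problem about two super-martingales $M$ and $Y$. Throughout, $Z=M-Y$.

An \emph{$n$-switch rule} is an adapted c\`adl\`ag process $q$ with values in $\{0,1\}$ and at most $n$ jumps, where $q(0-)=0$ and a jump at time $0$ is counted. The value $0$ stands for buying and $1$ for selling. The loss from being on the wrong side is measured by
\begin{equation}\label{eq:L}
L(q,Z)=(1-q)Z^++qZ^-=Z^+-qZ,\qquad R(q)=\E\int_0^TL(q(t),Z(t))\,dt.
\end{equation}
We use these formulas for $q\in[0,1]$ as well.

\begin{lemma}\label{lem:red}
Let Assumption \ref{as} hold, with $\ell$ and $h$ convex. For every strategy $\nu^0$ there are nonnegative super-martingales $M,Y$ with $\E M(0)=\oP$ such that every $n$-switch rule $q$ satisfies
\[
J(\nu^0)-U_n\le\onu R(q),\qquad J(\nu^0)-U_n^{\rm bb}\le2\onu R(q).
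\]
\end{lemma}

\begin{proof}
Let $X^0$ be the holding under $\nu^0$, and define the marginal value of a stake by
\[
\Psi(t)=\frac1{N(t)}\E\Big[\int_t^Te^{-\beta s}N(s)\ell'(X^0(s))\,ds+e^{-\beta T}N(T)h'(X^0(T))\,\Big|\,\mathcal{F}_t\Big].
\]
Since $\ell',h'\ge0$, the process $N\Psi$ is a bounded nonnegative super-martingale. So is $\Psi$, because $N$ is increasing. For any strategy $\nu$, the tangent inequalities for $\ell$ and $h$ at $X^0$, together with \eqref{eq:X} and Fubini's theorem, give
\begin{equation}\label{eq:tangent}
J(\nu^0)-J(\nu)\le\E\int_0^T(S-\Psi)(\nu-\nu^0)\,dt\le\E\int_0^T\big(\onu|S-\Psi|+(S-\Psi)\nu\big)dt.
\end{equation}

If $S$ is a super-martingale, take $(M,Y)=(S,\Psi)$. Otherwise add the nonnegative super-martingale $\E[S(T)\mid\mathcal{F}_t]-S(t)$ to both components. In either case $Z=S-\Psi$ and $\E M(0)=\oP$. The two strategies
\[
\nu=\onu\big[(1-q)1_{\{Z<0\}}-q1_{\{Z>0\}}\big]\qquad\text{and}\qquad\nu=\onu(1-2q)
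\]
have at most $n$ reversals, and the second is bang-bang. For them the last integrand in \eqref{eq:tangent} equals $\onu L(q,Z)$ and $2\onu L(q,Z)$, respectively.
\end{proof}

Before stating the main theorem, we introduce its constants and the lattice recursion that approximates them.

\subsection{Rises and falls of uniform variables}

Let $\xi_0=0$, and let $\xi_1,\xi_2,\dots$ be independent and uniform on $[0,1]$. The total rise and the total fall after $k$ steps are $D_k^\pm=\sum_{i\le k}(\xi_i-\xi_{i-1})^\pm$. Define
\begin{equation}\label{eq:kappa}
\tau_n=\min\big\{k\ge1:\ D_k^+>\lceil n/2\rceil\ \text{ or }\ D_k^->\lfloor n/2\rfloor\big\},\qquad\kappa_n=\E\tau_n.
\end{equation}

\begin{proposition}\label{prop:kappa}
We have $|\kappa_n-3n|\le3$ for all $n\ge0$. Moreover,
\[
\kappa_0=1,\qquad\kappa_1=e,\qquad\kappa_2=\sum_{k\ge0}\frac1{(k+1)!}\binom{2k}{k}\approx5.0907.
\]
\end{proposition}

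\begin{proof}
Given the past, a step has size at least $1/4$ with probability at least $1/2$. On $\{\tau_n>k\}$, at most $4n$ of the first $k$ steps are that large. Hence
\begin{equation}\label{eq:tail}
\mathbb{P}(\tau_n>k)\le\mathbb{P}\big(\mathrm{Bin}(k,1/2)\le4n\big),
\end{equation}
and $\kappa_n<\infty$.

Put $H_k=D_k^++D_k^--\xi_k(1-\xi_k)$. Since $\E|\xi_1-p|=\frac12-p(1-p)$ and $\E\xi_1(1-\xi_1)=\frac16$, the sequence $H_k-k/3$ is a martingale with bounded increments. So $\kappa_n=3\E H_{\tau_n}$. Write $\xi=\xi_{\tau_n}$, and recall that $D_k^+-D_k^-=\xi_k\in[0,1]$.
\begin{itemize}
\item For even $n$, $\tau_n$ is the first time $D^+$ exceeds $n/2$. The overshoot $o$ lies in $[0,\xi]$, and $H_{\tau_n}=n+2o-2\xi+\xi^2$.
\item For odd $n$, $\tau_n$ is the first time $D^-$ exceeds $(n-1)/2$. The overshoot $o$ lies in $[0,1-\xi]$, and $H_{\tau_n}=n-1+2o+\xi^2$.
\end{itemize}
In both cases $|H_{\tau_n}-n|\le1$, which proves the first claim.

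For the values, use $\kappa_n=\sum_{k\ge0}\mathbb{P}(\tau_n>k)$. We have $\tau_0=1$ a.s., and $\mathbb{P}(\tau_1>k)=\mathbb{P}(\xi_1\le\dots\le\xi_k)=1/k!$. Finally, $\mathbb{P}(\tau_2>k)$ is the volume of $\{y\in\mathbb{R}_+^k:\sum_i(y_i-y_{i-1})^+\le1\}$, where $y_0=0$. Decomposing $y$ into its level sets shows that this convex set is the convex hull of $0$ and the indicator vectors of the intervals in $\{1,\dots,k\}$. These vectors are the positive roots of type $A_k$ in the basis of simple roots. By \cite{GGP}, $k!$ times the volume of that hull is the Catalan number $\frac1{k+1}\binom{2k}k$.
\end{proof}

Now fix $n\ge0$ and an integer $m\ge1$. Consider the strip and its truncation
\[
\Sigma=\{(i,j)\in\mathbb{Z}^2:0\le i-j\le m\},\quad G=\{(i,j)\in\Sigma:i\le m\lceil n/2\rceil,\ j\le m\lfloor n/2\rfloor\}.
\]
Negative coordinates are allowed. For $v=(i,j)\in\Sigma$ put $p(v)=(i-j)/m$. Set $f=0$ off $G$, and define $f$ on $G$ by backward recursion on $i+j$:
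\begin{equation}\label{eq:f}
f(v)=1+A_1(v)+A_2(v),\qquad A_a(v)=\frac1m\sum_{d\ge1}f(v+d\e_a).
\end{equation}
Write $\kappa_{n,m}=f(0,0)$. The rows and columns of $G$ are intervals, so for $v\in G$ and $w=v+\e_a$,
\begin{equation}\label{eq:A}
A_a(v)=A_a(w)+f(w)/m\ \text{ if }w\in G,\qquad A_a(v)=0\ \text{ if }w\notin G.
\end{equation}

\begin{lemma}\label{lem:f}
{\rm(i)} If $v\in G$ and $w=v+\e_a$, then $f(v)>f(w)$. {\rm(ii)} $\kappa_{n,m}\to\kappa_n$ as $m\to\infty$.
\end{lemma}

\begin{proof}
(i) We use backward induction on the sum of the coordinates of $v$. The claim is clear if $w\notin G$. Otherwise \eqref{eq:f} and \eqref{eq:A} give
\[
m\big(f(v)-f(w)\big)=f(w)-f(w+\e_b)+\sum_{d\ge1}\big[f(v+d\e_b)-f(v+d\e_b+\e_1+\e_2)\big].
\]
The first difference is positive by induction. Let $u=v+d\e_b$. If $u\notin G$, then $u+\e_1+\e_2\notin G$, and the bracket vanishes. If $u\in G$, then $u+\e_1+\e_2$ is reached from $u$ by two unit steps inside $\Sigma$. By induction, and because no such step leads from $\Sigma\setminus G$ into $G$, the bracket is nonnegative.

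(ii) Exactly $m$ points of $\Sigma$ have the form $v+d\e_1$ or $v+d\e_2$ with $d\ge1$. Let a walk jump from $v$ to one of them, chosen uniformly. By \eqref{eq:f}, $f(v)$ is the expected number of steps needed to leave $G$. Start the walk at the origin. Its image under $p$ jumps to a uniformly chosen different point of $\{0,1/m,\dots,1\}$, and its coordinates are $m$ times the total rise and fall of that image. The first $k$ values of the image converge in law to $(\xi_1,\dots,\xi_k)$. Staying in $G$ for $k$ steps means that they lie in a fixed convex set, whose boundary has measure zero. So the survival probabilities converge to $\mathbb{P}(\tau_n>k)$. The bound \eqref{eq:tail} holds for every $m$ by the same argument, and dominated convergence applies.
\end{proof}

\subsection{Main theorem and the upper bound}

\begin{theorem}\label{thm:main}
Let $n\ge0$.
\begin{enumerate}
\item[(i)] If Assumption \ref{as} holds and $\ell,h$ are convex, then
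\[
U-U_n\le\frac{\onu T\oP}{\kappa_n},\qquad U-U_n^{\rm bb}\le\frac{2\onu T\oP}{\kappa_n}.
\]
\item[(ii)] Let $T,\beta,\onu,P(0),\alpha,\varepsilon>0$ be given. There are a price process on a finite probability space, for which $S$ is a strictly positive martingale in its natural filtration, and linear utilities with positive slopes, such that the following holds. For the schedule \eqref{eq:poly} with $N_0$ large enough and $x=N_0/2$, Assumption \ref{as} is satisfied and
\[
U-U_n\ge(1-\varepsilon)\frac{\onu T\oP}{\kappa_n},\qquad U-U_n^{\rm bb}\ge(1-\varepsilon)\frac{2\onu T\oP}{\kappa_n}.
\]
\end{enumerate}
\end{theorem}

Some comments precede the proof. The bounds do not involve the utilities or the issuance schedule. For a martingale valuation, $\onu T\oP$ is the expected discounted turnover of a bang-bang strategy. To guarantee a loss of at most a fraction $\varepsilon$ of that turnover with such strategies, $2/(3\varepsilon)+O(1)$ reversals are therefore necessary and sufficient. The strategies built in the proof start with a buying phase, possibly empty. So for $n=1$ the constant $2/e$ is also exact for the class found in \cite{TY}, namely buy and then sell, once the turning time is allowed to be a stopping time.

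To prove (i), think of $m$ traders who all start as buyers. The point $v=(i,j)$ records that there have been $i$ turns to selling and $j$ turns back, so $p(v)$ is the fraction of sellers. Their average loss will be dominated by a portfolio $\Phi_v$ of $M$ and $Y$. For $v\in G$, define the following linear functions of $(M,Y)\in\mathbb{R}_+^2$:
\begin{gather*}
g_v^1=Y-A_1(v)Z,\qquad g_v^2=M+A_2(v)Z,\\
\Phi_v=\Big(1-p(v)-\frac{A_1(v)}{f(v)}\Big)M+\Big(p(v)-\frac{A_2(v)}{f(v)}\Big)Y.
\end{gather*}

\begin{lemma}\label{lem:Phi}
The coefficients of $\Phi_v$ are nonnegative, and $\Phi_{(0,0)}=M/\kappa_{n,m}$. Moreover,
\begin{gather}
\Phi_v=(1-p(v))Z+\frac{g_v^1}{f(v)}=-p(v)Z+\frac{g_v^2}{f(v)},\label{eq:Phi1}\\
\Phi_w-\Phi_v=\Big(\frac1{f(w)}-\frac1{f(v)}\Big)g_v^a\qquad\text{if }w=v+\e_a\in G.\label{eq:Phi2}
\end{gather}
\end{lemma}

\begin{proof}
The sums defining $A_1(v)$ and $A_2(v)$ have at most $m(1-p(v))$ and $mp(v)$ nonzero terms. Each term is at most $f(v)$ by Lemma \ref{lem:f}(i), so the coefficients are nonnegative. At the origin $p=A_2=0$ and $f=1+A_1$, which gives $\Phi_{(0,0)}$. Identity \eqref{eq:Phi1} follows from $f=1+A_1+A_2$.

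For $a=1$, \eqref{eq:A} gives $g_w^1=g_v^1+f(w)Z/m$, while $p(w)=p(v)+1/m$. For $a=2$ it gives $g_w^2=g_v^2-f(w)Z/m$, while $p(w)=p(v)-1/m$. Substituting in \eqref{eq:Phi1} yields \eqref{eq:Phi2}.
\end{proof}

\begin{proposition}\label{prop:upper}
For any nonnegative super-martingales $M,Y$ and any $m\ge1$, there is an $n$-switch rule $q$ with $R(q)\le T\,\E M(0)/\kappa_{n,m}$.
\end{proposition}

\begin{proof}
Write $W=(M,Y)$. Start with $v_0=(0,0)$ and $\sigma_0=0$. Given $v_k$ and $\sigma_k\le T$, let $\sigma_{k+1}$ be the smaller of the two stopping times
\[
\inf\{t\in[\sigma_k,T]:g^a_{v_k}(W(t))<0\},\qquad a=1,2,
\]
where $\inf\emptyset=\infty$. If it is finite, let $a$ be the least index attaining it, and put $v_{k+1}=v_k+\e_a$. The function $g^a_{v_k}$ can be negative only if $A_a(v_k)>0$, so $v_{k+1}\in G$ by \eqref{eq:A}. In particular there are at most $mn$ moves, some of which may be simultaneous. Set $V(t)=v_k$ for $\sigma_k\le t<\sigma_{k+1}$.

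At every time $t$, both $g^1_{V(t)}$ and $g^2_{V(t)}$ are nonnegative at $W(t)$. So \eqref{eq:Phi1} gives
\[
L\big(p(V(t)),Z(t)\big)\le\Phi_{V(t)}(W(t)).
\]
At a move in direction $a$ we have $g^a_{v_k}(W(\sigma_{k+1}))\le0$ by right-continuity. By \eqref{eq:Phi2} and Lemma \ref{lem:f}(i), the move does not increase $\Phi$. Between $\sigma_k\wedge t$ and $\sigma_{k+1}\wedge t$, $\Phi$ is a combination of $M$ and $Y$ with bounded nonnegative coefficients known at $\sigma_k$. By optional sampling, its expected increment is nonpositive. Summing over $k$, we obtain
\begin{equation}\label{eq:frac}
\E L\big(p(V(t)),Z(t)\big)\le\E\Phi_{(0,0)}(W(0))=\E M(0)/\kappa_{n,m}.
\end{equation}

It remains to round. Write $V(t)=(i(t),j(t))$, and for $\rho=0,\dots,m-1$ put
\[
q_\rho(t)=\Big\lfloor\frac{i(t)+\rho}m\Big\rfloor-\Big\lfloor\frac{j(t)+\rho}m\Big\rfloor.
\]
Since $0\le i-j\le m$, this takes values in $\{0,1\}$. The two floors increase from $0$ and never exceed $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$, so $q_\rho$ is an $n$-switch rule. The identity $\sum_\rho\lfloor(i+\rho)/m\rfloor=i$ shows that the average of the $q_\rho$ is $p(V)$. As $L$ is affine in $q$, \eqref{eq:frac} shows that some $q_\rho$ satisfies the claimed bound.
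\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Combine Lemma \ref{lem:red} with Proposition \ref{prop:upper}, let $m\to\infty$ using Lemma \ref{lem:f}(ii), and take the supremum over $\nu^0$.
\end{proof}

\section{Linear Utilities and the Lower Bound}\label{sc4}

Let $\ell(x)=\ell_0x$ and $h(x)=h_0x$ with $\ell_0,h_0>0$. The marginal value is then the deterministic function found in \cite{TY},
\begin{equation}\label{eq:Psi}
\Psi(t)=\frac1{N(t)}\Big(h_0e^{-\beta T}N(T)+\ell_0\int_t^Te^{-\beta s}N(s)\,ds\Big).
\end{equation}
The first inequality in \eqref{eq:tangent} is now an equality. So $\onu\,\mathrm{sgn}(\Psi-S)$ is optimal, and every strategy satisfies
\begin{equation}\label{eq:gap}
U-J(\nu)=\E\int_0^T\big(\onu|S-\Psi|+(S-\Psi)\nu\big)dt.
\end{equation}
We first construct a martingale for which Proposition \ref{prop:upper} is nearly tight, and then turn it into a price.

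\subsection{The extremal martingale}\label{sc41}

Fix $m\ge1$ and $\delta\in(0,1)$. The pair $W=(M,Y)$ will move on the segment
\[
I=\{(M,Y)\in\mathbb{R}_+^2:\delta M+(1-\delta)Y=1\},
\]
on which $M-1=(1-\delta)Z$. For $v\in G$, let $W_v^1$ and $W_v^2$ be the points of $I$ proportional to $(1+A_1(v),A_1(v))$ and $(A_2(v),1+A_2(v))$. Thus $Z>0$ at $W_v^1$ and $Z<0$ at $W_v^2$. By \eqref{eq:f} and \eqref{eq:A}, the following hold at the point $W_v^a$:
\begin{align}
g_v^a&=0,& g_v^b&=f(v)|Z|,\label{eq:g1}\\
g_w^a&=\tfrac1mf(w)|Z|,& g_w^b&=\big(1+\tfrac1m\big)f(w)|Z|\qquad\text{if }w=v+\e_a\in G.\label{eq:g2}
\end{align}
By \eqref{eq:g1}, a point of $I$ lies between $W_v^1$ and $W_v^2$ exactly when $g_v^1,g_v^2\ge0$ there.

Start with $v_0=(0,0)$ and $W_{-1}=(1,1)$. At step $k\ge0$, choose $a_k\in\{1,2\}$ at random so that
\[
W_k:=W_{v_k}^{a_k}\quad\text{has conditional mean }W_{k-1}.
\]
This is possible for $k=0$ because $g^1=g^2=1$ at $(1,1)$, and for $k\ge1$ by \eqref{eq:g2}. If $v_k+\e_{a_k}\in G$, call this point $v_{k+1}$ and continue. Otherwise stop, and put $k_*=k$. Then $k_*\le mn$. All sequences are frozen after $k_*$, and $Z_k$ denotes the value of $Z$ at $W_k$.

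The steps are placed in time so that the time remaining is proportional to $f$:
\begin{equation}\label{eq:clock}
T-t_k=T\,f(v_k)/\kappa_{n,m}\quad(0\le k\le k_*),\qquad t_{k_*+1}=T.
\end{equation}
By Lemma \ref{lem:f}(i), $0=t_0<t_1<\dots<t_{k_*+1}$. We call $[t_k,t_{k+1})$ \emph{period $k$}, and let $k(t)$ be the period containing $t$, with $k(T)=k_*$. Since $t_{k+1}$ is determined by $a_0,\dots,a_k$, each $k(t)$ is a stopping time for the sequence $(a_k)$. Hence $W(t):=W_{k(t)}$ is a martingale with mean $(1,1)$.

\begin{proposition}\label{prop:lower}
Let $q_{-1}=0$, and for $0\le k\le k_*$ let $q_k\in[0,1]$ be a function of $a_0,\dots,a_k$. Suppose that the total rise of this sequence is at most $\lceil n/2\rceil$, and its total fall at most $\lfloor n/2\rfloor$. Then the process $q(t)=q_{k(t)}$ satisfies
\[
R(q)\ge T\Big(\frac1{\kappa_{n,m}}-\frac2m\Big).
\]
\end{proposition}

The proof shows that the best choice of $q$ is to follow the walk $(v_k)$ itself. The certificate is a pair of martingales, which serve as shadow prices for a rise and for a fall of $q$. For $v\in G$ put
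\[
\lambda_a(v)=m\,\frac{f(v-\e_a)-f(v)}{f(v)}\ \text{ if }v-\e_a\in G,\qquad\lambda_a(v)=0\ \text{ otherwise}.
\]
These numbers are nonnegative by Lemma \ref{lem:f}(i). Define the linear functions
\[
\Lambda_v^1=f(v)Z+\lambda_1(v)g_v^1,\qquad\Lambda_v^2=-f(v)Z+\lambda_2(v)g_v^2.
\]

\begin{lemma}\label{lem:dual}
Let $v\in G$ and $w=v+\e_a$. At the point $W_v^a$ we have $\Lambda_v^a=f(v)|Z|$, and:
\begin{enumerate}
\item[(i)] if $w\notin\Sigma$, then $\Lambda_v^b=-f(v)|Z|$;
\item[(ii)] if $w\in\Sigma\setminus G$, then $\Lambda_v^b=0$;
\item[(iii)] if $w\in G$, then $\Lambda_w^a=\Lambda_v^a$ and $\Lambda_w^b=\Lambda_v^b$.
\end{enumerate}
\end{lemma}

\begin{proof}
By homogeneity we may rescale the point so that $|Z|=1$. Then \eqref{eq:g1} gives
\[
\Lambda_v^a=f(v),\qquad\Lambda_v^b=(\lambda_b(v)-1)f(v).
\]
We use two facts about a point $u\in G$. First, $u-\e_b\in G$ if and only if $u+\e_a\in\Sigma$, because these two points differ by $(1,1)$. Second, if $u-\e_b\in G$, then $A_b(u-\e_b)=A_b(u)+f(u)/m$, and so
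\begin{equation}\label{eq:lam}
(\lambda_b(u)-1)f(u)=m\big(A_a(u-\e_b)-A_a(u)\big).
\end{equation}

(i) Here $v-\e_b\notin G$, so $\lambda_b(v)=0$.

(ii) Here $v-\e_b\in G$, and the $a$-th coordinate of $v$ equals its upper limit in the definition of $G$. Hence $A_a(v)=A_a(v-\e_b)=0$, and \eqref{eq:lam} gives $\Lambda_v^b=0$.

(iii) By \eqref{eq:g2}, $\Lambda_w^a=f(w)+\lambda_a(w)f(w)/m=f(v)$, and
\[
\Lambda_w^b=(\lambda_b(w)-1)f(w)+\lambda_b(w)f(w)/m.
\]
Also $v-\e_b\in G$, so \eqref{eq:lam} gives $\Lambda_v^b=m(A_a(v-\e_b)-A_a(v))$. If $w-\e_b\in G$, then by \eqref{eq:A},
\[
\Lambda_v^b=m\big(A_a(w-\e_b)-A_a(w)\big)+f(w-\e_b)-f(w).
\]
This equals $\Lambda_w^b$, by \eqref{eq:lam} at $w$ and the definition of $\lambda_b(w)$. If $w-\e_b\notin G$, then $\lambda_b(w)=0$ and $A_a(v-\e_b)=0$. Moreover $w+\e_a\notin\Sigma$, so $A_a(v)=f(w)/m$. Thus $\Lambda_v^b=-f(w)=\Lambda_w^b$.
\end{proof}

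\begin{proof}[Proof of Proposition \ref{prop:lower}]
Put $q_k^*=p(v_{k+1})$ for $k<k_*$, and $q^*_{k_*}=p(v_{k_*})$.

\emph{Step 1: $R(q)\ge R(q^*)$.} By \eqref{eq:L}, it suffices to show that $q^*$ maximizes $\E\int_0^TqZ\,dt$. Let $\Delta_k^1=(q_k-q_{k-1})^+$ and $\Delta_k^2=(q_k-q_{k-1})^-$, and let $Q^a=\sum_{k\le k_*}\Delta_k^a$.

The sequences $\Lambda_k^a:=\Lambda^a_{v_k}(W_k)$ are martingales. Indeed, on $\{k<k_*\}$, linearity and Lemma \ref{lem:dual}(iii) give
\[
\E[\Lambda^a_{k+1}\mid a_0,\dots,a_k]=\Lambda^a_{v_{k+1}}(W_k)=\Lambda_k^a.
\]
Given $a_0,\dots,a_k$, the conditional mean of $\int_{t_k}^TZ\,dt$ is $(T-t_k)Z_k$. By \eqref{eq:clock} and \eqref{eq:g1},
\begin{align*}
\frac{\kappa_{n,m}}T\,\E\int_0^TqZ\,dt&=\E\sum_{k\le k_*}(\Delta_k^1-\Delta_k^2)f(v_k)Z_k\\
&\le\E\sum_{k\le k_*}\big(\Delta_k^1\Lambda_k^1+\Delta_k^2\Lambda_k^2\big)=\E\big[Q^1\Lambda^1_{k_*}+Q^2\Lambda^2_{k_*}\big].
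\end{align*}
For $q^*$ the inequality is an equality, since then $\Delta_k^a>0$ only if $a=a_k$, in which case $g^a_{v_k}(W_k)=0$.

We claim that $q^*$ also maximizes the last bracket on every path. Let $v=v_{k_*}$ and $a=a_{k_*}$, so that $v+\e_a\notin G$. For $q^*$ we have $(Q^1,Q^2)=v/m$. There are two cases.
\begin{itemize}
\item Suppose $v+\e_a\notin\Sigma$. By Lemma \ref{lem:dual}(i), the bracket is a positive multiple of $Q^a-Q^b$. This is $q_{k_*}$ if $a=1$, and $-q_{k_*}$ if $a=2$. In these cases $q^*_{k_*}=p(v)$ equals $1$ and $0$, respectively, which is optimal.
\item Suppose $v+\e_a\in\Sigma\setminus G$. By Lemma \ref{lem:dual}(ii), the bracket is a positive multiple of $Q^a$. For $q^*$, $Q^a$ equals its largest permitted value.
\end{itemize}

\emph{Step 2: the value of $R(q^*)$.} By \eqref{eq:Phi1} and \eqref{eq:g1}, $L(p(v_k),Z_k)=\Phi_{v_k}(W_k)$. By \eqref{eq:Phi2} and \eqref{eq:g1}, $\Phi_{v_{k+1}}(W_k)=\Phi_{v_k}(W_k)$ for $k<k_*$. So $\Phi_{v_k}(W_k)$ is a martingale, with mean $\Phi_{(0,0)}(1,1)=1/\kappa_{n,m}$. Stopping it at $k(t)$ gives
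\[
\E L\big(p(v_{k(t)}),Z(t)\big)=1/\kappa_{n,m}\qquad\text{for every }t.
\]
Finally, $|q_k^*-p(v_k)|\le1/m$ and $\E|Z(t)|\le\E(M(t)+Y(t))=2$. Integrating over $t$ completes the proof.
\end{proof}

\subsection{From the martingale to a price}\label{sc42}

Proposition \ref{prop:lower} concerns a participant who starts as a buyer. We add a short opening stage that makes any other start too expensive.

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Take $\eta\in(0,T)$, and $\psi>1$ with $\eta(\psi-1)\ge T$. Run the construction of Section \ref{sc41} on $[\eta,T]$ in place of $[0,T]$. Let $F$ be an independent event of probability $1/\psi$. Define
\begin{equation}\label{eq:S}
S(t)=\begin{cases}P(0),&t<\eta,\\ P(0)\big[\delta+(1-\delta)\psi1_FM(t)\big],&t\ge\eta,\end{cases}
\end{equation}
and let $P(t)=e^{\beta t}S(t)$. Then $S$ is a strictly positive martingale on a finite probability space, and $\oP=P(0)$. For the constant $\oPsi=P(0)[\delta+(1-\delta)\psi]$ we have
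\[
S(t)-\oPsi=\begin{cases}-(1-\delta)P(0)(\psi-1)&\text{for }t<\eta,\\(1-\delta)^2P(0)\,\psi Z(t)&\text{on }F,\text{ for }t\ge\eta.\end{cases}
\]

Let $\nu$ have at most $n$ reversals. Put $c=2$ if $\nu$ is bang-bang, and $c=1$ otherwise. Let $\widehat R(\nu)$ be the right side of \eqref{eq:gap} with $\oPsi$ in place of $\Psi$. Its integrand is nonnegative, and is at least $c\,\onu|S-\oPsi|$ whenever $(S-\oPsi)\nu\ge0$. We claim that
\begin{equation}\label{eq:claim}
\widehat R(\nu)\ge c\,\onu\,(1-\delta)^2P(0)\,(T-\eta)\Big(\frac1{\kappa_{n,m}}-\frac2m\Big).
\end{equation}

On $[0,\eta)$ the strategy is deterministic. If $\nu\le0$ a.e.\ there, this interval alone contributes at least $c\,\onu(1-\delta)P(0)T$. Since $\kappa_{n,m}\ge1$, \eqref{eq:claim} follows.

Suppose instead that $\nu>0$ on a subset of $[0,\eta)$ of positive measure. On $F$, call period $k$ \emph{active} if $Z_k\nu<0$ on a subset of it of positive measure. Put $q_{-1}=0$. Let $q_k=1_{\{Z_k>0\}}$ if period $k$ is active, and $q_k=q_{k-1}$ otherwise. On $F$, the choices $a_0,\dots,a_k$ determine period $k$ and the price history before its end, so they determine $q_k$.

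If $q$ changes $d$ times, there are $d+1$ successive sets of positive measure, the first inside $[0,\eta)$, on which $\nu$ is alternately positive and negative. Hence $d\le n$, and Proposition \ref{prop:lower} applies to $q$. If $L(q_k,Z_k)>0$, then period $k$ is not active. So on $F$, at almost every time in period $k$, the integrand of $\widehat R(\nu)$ is at least
\[
c\,\onu\,(1-\delta)^2P(0)\,\psi\,L(q_k,Z_k).
\]
Since $\mathbb{P}(F)=1/\psi$, Proposition \ref{prop:lower} gives \eqref{eq:claim}.

By Lemma \ref{lem:f}(ii), we can fix $m$ large and $\delta,\eta$ small so that the right side of \eqref{eq:claim} is at least $(1-\varepsilon/2)\,c\,\onu T\oP/\kappa_n$. Then fix $\psi$, and take $h_0=e^{\beta T}\oPsi$. For the schedule \eqref{eq:poly}, $N(T)/N(0)\to1$ as $N_0\to\infty$. By \eqref{eq:Psi}, $\Psi\to\oPsi$ uniformly as $\ell_0\to0$ and $N_0\to\infty$. By \eqref{eq:gap},
\[
\big|U-J(\nu)-\widehat R(\nu)\big|\le2\onu T\sup_t|\Psi(t)-\oPsi|.
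\]
Both lower bounds follow for small $\ell_0$ and all large $N_0$. Assumption \ref{as}(iii) holds for $x=N_0/2$ as soon as $N_0\ge2\onu T$.
\end{proof}

The same opening stage measures how much can be gained over the deterministic schedules of \cite{TY}. Let $U^{\rm det}$ be the supremum of $J$ over them.

\begin{corollary}
Under the hypotheses of Theorem \ref{thm:main}(i), $U-U^{\rm det}\le2\onu T\oP$. The constant $2$ is sharp, even for linear utilities and martingale valuations.
\end{corollary}

\begin{proof}
For $\nu\equiv\onu$, the last integrand in \eqref{eq:tangent} is $2\onu(S-\Psi)^+\le2\onu S$. This gives the bound. For sharpness, take \eqref{eq:S} with $M\equiv1$, and choose the other data as above so that $\Psi\to P(0)$ uniformly. By \eqref{eq:gap},
\[
U-U^{\rm det}=\onu\int_0^T\big(\E|S-\Psi|-|P(0)-\Psi|\big)dt\longrightarrow2\onu(T-\eta)(1-\delta)(1-1/\psi)P(0).
\]
Now let $\delta,\eta\to0$ and $\psi\to\infty$.
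\end{proof}

\subsection{A special case}

The extremal price depends on $n$. The fact that no finite budget is exactly optimal can already be seen for the geometric Brownian price used in \cite{TY}.

\begin{proposition}
Let Assumption \ref{as} hold, with linear utilities of positive slope and with $P$ a geometric Brownian motion of positive volatility. Then $U_n<U$ for every $n$.
\end{proposition}

\begin{proof}
Choose $n+2$ disjoint closed intervals in $(0,T]$ of common length $\theta>0$, and $0<\varepsilon<\min_t\Psi(t)$. Wiener measure has full support. So with some probability $\pi_0>0$, $S-\Psi$ is alternately above $\varepsilon$ and below $-\varepsilon$ on these intervals. On that event, a strategy with at most $n$ reversals has $(S-\Psi)\nu\ge0$ a.e.\ on at least one of them. By \eqref{eq:gap}, $U-U_n\ge\onu\varepsilon\theta\pi_0$.
\end{proof}

\section{Extensions: Fixed Issuance and General Utilities}\label{sc5}

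The examples in Theorem \ref{thm:main}(ii) use slow inflation. For a prescribed schedule, a natural hypothesis concerns the discounted market value $NS$ of all stakes, as in the discrete-time theory surveyed in \cite[Section 3]{Tang23}. Put
\[
T_N=N(0)\int_0^T\frac{dt}{N(t)}\le T.
\]

\begin{proposition}\label{prop:cap}
Fix $T,\beta,P(0)$, and any $N,x,\onu$ satisfying Assumption \ref{as}(i) and (iii). Over all convex utilities satisfying (ii), and all prices for which $NS$ is a super-martingale,
\[
\sup(U-U_n)=\frac{\onu T_NP(0)}{\kappa_n},\qquad\sup(U-U_n^{\rm bb})=\frac{2\onu T_NP(0)}{\kappa_n}.
\]
\end{proposition}

\begin{proof}
Put $\widetilde S=NS/N(0)$ and $\widetilde\Psi=N\Psi/N(0)$, and use the clock $ds=N(0)\,dt/N(t)$, which runs over $[0,T_N]$. The integrals in \eqref{eq:tangent} and \eqref{eq:gap} keep their form, with $(\widetilde S,\widetilde\Psi,ds)$ in place of $(S,\Psi,dt)$. The number of reversals is unchanged.

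Both $\widetilde S$ and $\widetilde\Psi$ are nonnegative super-martingales. Proposition \ref{prop:upper} and the two strategies in Lemma \ref{lem:red} therefore give the upper bounds. For the lower bounds, let $\widetilde S$, in the new clock, be the martingale \eqref{eq:S} with horizon $T_N$. Take $h_0=e^{\beta T}\oPsi N(0)/N(T)$. By \eqref{eq:Psi}, $\widetilde\Psi\to\oPsi$ uniformly as $\ell_0\to0$, and \eqref{eq:claim} applies as before.
\end{proof}

Convexity was needed for the tangent inequality \eqref{eq:tangent}. Without it we do not obtain the sharp constant, but the order $1/n$ persists.

\begin{proposition}\label{prop:gen}
Let Assumption \ref{as} hold, with $S$ a martingale. Then
\[
U-U_n\le\frac{N(T)}{N(0)}\cdot\frac{\onu T_NP(0)}{n+1},
\]
and $U-U_n^{\rm bb}$ is at most twice the right side.
\end{proposition}

\begin{proof}
Fix a strategy $\nu^0$ with holding $X^0$, and let $\theta=\frac{\onu}{n+1}\int_0^Tdt/N(t)$. We choose $\nu$ so that
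\[
y(t):=\frac{X(t)-X^0(t)}{N(t)}=\int_0^t\frac{\nu-\nu^0}{N}\,ds
\]
stays in $[0,\theta]$. Use $\nu=(\nu^0)^+$ until $y$ reaches $\theta$, then $\nu=-(\nu^0)^-$ until $y$ returns to $0$, and repeat. Since $|y'|\le\onu/N$, at most $n$ phases are completed before $T$. So $\nu$ has at most $n$ reversals.

As $X\ge X^0$ and the utilities are increasing, the martingale property gives
\[
J(\nu^0)-J(\nu)\le\E\int_0^TS\,(\nu-\nu^0)\,dt=\E\Big[S(T)\int_0^TN\,dy\Big]\le P(0)N(T)\theta.
\]
The last step uses $\int_0^TN\,dy=N(T)y(T)-\int_0^Ty\,dN$. For the bang-bang bound, use $\nu=\onu$ and $\nu=-\onu$ in the two phases, and replace $\theta$ by $2\theta$.
\end{proof}

\section{Conclusion}\label{sc6}

The single reversal found in \cite{TY} is a feature of schedules fixed in advance. When the participant can react to the price, no finite number of reversals is always enough. For convex utilities, sub- or super-martingale valuations and no early exit, the worst-case cost of $n$ reversals at full capacity is exactly $2\onu T\oP/\kappa_n$. The constant equals $2/e$ for buy-then-sell, and behaves like $2/(3n)$ for large $n$. Both the guarantee and the examples that match it come from the recursion \eqref{eq:f}.

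Three questions remain open. We do not know the sharp constant for non-convex utilities. We have not treated capacities large enough to allow liquidation or monopoly before the horizon. Finally, for a fixed diffusion price the loss may decay faster than the worst-case rate, and we have shown only that it is positive in the geometric Brownian case.

\end{document}
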